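# An elementary proof of a corrected uniform rate for relative error regression with censored α-mixing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khardani, Nefzi and Thabet state that the kernel relative error regression estimator for right-censored α-mixing data converges almost surely, uniformly on a compact set, at the rate $\varepsilon_n=\max\{(\log n/(nh_n^d))^{1/2},h_n^2\}$. We show that this is false without a lower bound on the bandwidth, and we give an elementary proof of a corrected statement. For i.i.d. censoring, mixing coefficients $O(n^{-\nu})$ with $\nu>3$, and the usual regularity conditions, the rate holds if $nh_n^d\varepsilon_n\ge n^\kappa$ for some $\kappa>1/(\nu+1)$. The exponent $1/(\nu+1)$ cannot be lowered. The proof needs no Fuk–Nagaev inequality, no coupling and no law of the iterated logarithm.

*Mathematics Subject Classification.* 62G08, 62G20, 62N02, 60E15.

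*Key words and phrases.* Censored data, Maximal inequality, Relative regression, Strong mixing, Uniform consistency.

## 1. Introduction

Lifetimes are often censored and serially dependent, and the error made in predicting them is often best measured in relative terms. Park and Stefanski [15] showed that the predictor of $T>0$ from $X$ with least mean squared relative error is

$$r(x)=\frac{\mathbb E[T^{-1}\mid X=x]}{\mathbb E[T^{-2}\mid X=x]}.$$

Kernel estimators of $r$ were studied by Jones *et al.* [12] for complete data and by Khardani and Slaoui [14] under censoring. Khardani, Nefzi and Thabet [13] consider censored α-mixing data. Their main result, Theorem 3.1, is an almost sure uniform rate. It rests on their Lemma 5.3, which is stated without proof.

The closest written proofs are those of Guessoum and Ould Saïd [8], for ordinary regression, and of Bouhadjera and Ould Saïd [2], for the present estimator with $1/T$ bounded. Both allow mixing censoring times. They apply the Fuk–Nagaev inequality (see Rio [16]) at each point of a net and add the error probabilities. They control the Kaplan–Meier estimator through a law of the iterated logarithm, following Cai [5]. The resulting restrictions on the mixing rate and bandwidth depend on the size of the net, as do those of Hansen [9] for complete data. For geometric mixing, maximal inequalities over finite classes were recently given by Dedecker *et al.* [6].

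**Theorem 3.1 of [13] is false as printed**, so we cannot prove it in that form. We prove its conclusion for i.i.d. censoring after adding a lower bound on the bandwidth, and we show that the exponent in this bound is optimal. We do not treat the variance formulas or the asymptotic normality stated in [13].

The proof has two ingredients.

* A maximal inequality in which a net of $J$ points costs only an arbitrarily small power of $J$. We can therefore take a very fine net and treat all sample sizes between $m/2$ and $m$ together, with no balancing of parameters.
* A bound on the Kaplan–Meier error in terms of the number of observations at risk. It reaches the largest observation, so no truncation point is needed.

Besides textbook probability, we use only Ibragimov's covariance inequality and the exponential martingale of a counting process. Both are stated below.

Several devices are borrowed. Splitting a sum at a first passage time is familiar from Hoffmann-Jørgensen [10]. Random signs were used with α-mixing by Bradley [3]. Comparing two sets through their first elements in a random order is Broder's min-hash [4]. The martingale treatment of the Kaplan–Meier estimator is due to Gill [7]. We have not seen the first three combined as in Lemma 5.1.

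Section 2 defines the estimator and Section 3 states the results. Section 4 gives the counterexample. The rate is proved in Section 5 and the Appendix, which do not depend on Section 4.

## 2. Description of the model and estimator

Let $(X_i,T_i)$ be a strictly stationary sequence in $\mathbb R^d\times(0,\infty)$. The censoring times $C_i$ are i.i.d., independent of this sequence, and have a continuous distribution function $G=1-\bar G$. We observe $X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=1_{\{T_i\le C_i\}}$. As in [13], the right endpoint $\tau_F$ of the law of $T$ is finite and $\bar G(\tau_F)>0$.

Let $y_1>\dots>y_n$ be the values $Y_1,\dots,Y_n$ in decreasing order, and let $\delta_{[k]}$ be the indicator attached to $y_k$. Ties have probability zero under (D) below. The Kaplan–Meier estimator is

$$\bar G_n(t)=\prod_{k\ge2:\ y_k\le t}\Big(1-\frac1k\Big)^{1-\delta_{[k]}}.$$

This agrees with [13] for $t<y_1$. There $\bar G_n(y_1)$ is set to $0$, which would cause a division by zero below.

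Let $f$ be the density of $X$ and put $m_\ell(x)=\mathbb E[T^{-\ell}\mid X=x]f(x)$, so that $r=m_1/m_2$. Write

$$N_n=nh_n^d,\qquad K_i(x)=K\Big(\frac{X_i-x}{h_n}\Big),\qquad W_i=\frac{\delta_iY_i^{-\ell}}{\bar G(Y_i)}\qquad(\ell=1,2).$$

The estimator is $r_n=\widetilde m_1/\widetilde m_2$, and we compare it with a version in which $G$ is known:

$$\widetilde m_\ell(x)=\frac1{N_n}\sum_{i=1}^n\frac{\delta_iY_i^{-\ell}}{\bar G_n(Y_i)}K_i(x),\qquad \widetilde m_{\ell,n}(x)=\frac1{N_n}\sum_{i=1}^nW_iK_i(x).$$

Since $\mathbb P(\delta_i=1\mid X_i,T_i)=\bar G(T_i)$,

$$\mathbb E[W_i\mid X_i]=\mathbb E[T_i^{-\ell}\mid X_i],\qquad 0\le W_i\le T_i^{-\ell}/\bar G(\tau_F).\tag{1}$$

For two σ-fields, let $\alpha(\mathcal A,\mathcal B)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\mathcal A$ and $B\in\mathcal B$. Let $\alpha(n)$ be this coefficient between the past and the future of $(X_i,T_i)$ at distance $n$. Conditioning on the $C_i$ shows that $(X_i,T_i,C_i)$ has the same coefficients. Ibragimov's inequality [11] states that if $\xi$ is $\mathcal A$-measurable, $\zeta$ is $\mathcal B$-measurable and $|\xi|,|\zeta|\le1$, then

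$$|\operatorname{Cov}(\xi,\zeta)|\le4\alpha(\mathcal A,\mathcal B).\tag{2}$$

## 3. Assumptions and main results

Fix a compact set $S\subset\mathbb R^d$ and a neighbourhood $S'$ of $S$. The letter $M$ denotes constants that may change from line to line. Put

$$\varepsilon_n=\max\Big\{\sqrt{\log n/N_n},\ h_n^2\Big\}.$$

**(M)** $\alpha(n)=O(n^{-\nu})$ for some $\nu>3$.

**(D)** The vectors $(X_i,T_i)$ and $(X_i,T_i,X_j,T_j)$, $i\ne j$, have densities bounded by a common constant.

**(K1)** $K$ is symmetric, compactly supported and Hölder of order $\gamma>0$, with $\int K=1$.

**(K2)** $m_1$ and $m_2$ have bounded second derivatives on $S'$, and $\inf_Sm_2>0$.

**(K3)** For every $k\ge1$, $\mathbb E[T^{-k}\mid X=x]$ is bounded on $S'$.

**(H)** $\log n/N_n\to0$, and $h_n=O(n^{-c})$ for some $c>0$.

**(B)** For some $\kappa>1/(\nu+1)$, we have $N_n\varepsilon_n\ge n^\kappa$ for all large $n$.

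**Discussion of the assumptions.** Condition (B) is the added hypothesis. The others follow from M1, D2, D3, K1–K3 and H1 of [13], once three points left implicit there are fixed:

* the kernel integrates to one;
* the smoothness and moment conditions hold on a neighbourhood of $S$, as the Taylor expansion in [13] requires;
* the $C_i$ are i.i.d., as in the law of the iterated logarithm quoted in [13].

In particular, the requirement $nh_n^{d(\nu^2-16)/4}\to0$ of H1, with $\nu>4$, gives the second half of (H). We do not need D1. We disregard the condition $\tau_H<\min(\tau_F,\tau_G)$ of [13], where $H$ is not defined. If $H$ is the law of $Y$, that condition never holds.

**Theorem 3.1.** *In the model of Section 2, under (M), (D), (K1)–(K3), (H) and (B),*

$$\sup_{x\in S}|r_n(x)-r(x)|=O\left(\max\left\{\sqrt{\frac{\log n}{nh_n^d}},\,h_n^2\right\}\right)\qquad a.s.$$

For $h_n=(\log n/n)^{1/(d+4)}$, the quantity $N_n\varepsilon_n$ equals $n^{2/(d+4)}$ times a power of $\log n$. Thus (B) holds when $\nu>1+d/2$, and the rate is then $(\log n/n)^{2/(d+4)}$. Under the assumption $\nu>4$ of [13], this is automatic for $d\le6$.

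**Theorem 3.2.** *Let $\nu>3$, let $K\ge0$ satisfy (K1), and let $S$ have nonempty interior. Suppose that $(h_n)$ satisfies (H) and*

$$\liminf_{n\to\infty}\ n^{-1/(\nu+1)}N_n\varepsilon_n=0.$$

*Then there is a model satisfying (M), (D), (K2), (K3), and also D1–D3, K2 and K3 of [13], in which, with positive probability,*

$$\limsup_{n\to\infty}\ \varepsilon_n^{-1}\sup_{x\in S}|r_n(x)-r(x)|=\infty.$$

**Remark 3.1.** The choice $d=1$, $\nu=5$, $h_n=n^{-3/4}$ satisfies H1 of [13], and $N_n\varepsilon_n=n^{1/8}\sqrt{\log n}=o(n^{1/6})$. Theorem 3.2 therefore contradicts Theorem 3.1 of [13]. The choice $d=9$, $\nu=5$ likewise contradicts the rate claimed there for $h_n=(\log n/n)^{1/(d+4)}$.

**Remark 3.2.** For $h_n=n^{-\theta}$ with $0<\theta<1/d$, the rate holds if $\theta<\theta^*$ and can fail if $\theta>\theta^*$, where

$$\theta^*=\max\Big\{\frac{\nu-1}{d(\nu+1)},\ \frac{\nu}{(d+2)(\nu+1)}\Big\}.$$

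## 4. A counterexample

Polynomial mixing allows a sample of size $n$ to contain a run of nearly $n^{1/(\nu+1)}$ similar observations. We place such a run in a single kernel window.

*Proof of Theorem 3.2.* **Construction.** Since $\varepsilon_n\to0$ and $N_n\varepsilon_n\to\infty$, we can choose $n_1<n_2<\cdots$ such that $b_k=h_{n_k}<1$ and $L_k=\lceil kN_{n_k}\varepsilon_{n_k}\rceil$ satisfy

$$\sum_{k\ge1}\frac{L_k^{\nu+1}}{n_k}\le\frac12,\qquad\sum_{k\ge1}\frac{L_k}{n_kb_k^d}\le1.\tag{3}$$

Put $L_0=b_0=1$. For $s\in\mathbb Z$, take the following variables, all independent:

* a *level*, equal to $k\ge1$ with probability $1/n_k$ and to $0$ otherwise;
* standard Gaussian vectors $\xi_s$ and $U_s$ in $\mathbb R^d$;
* $\sigma_s$, uniform on $\{1,3/2\}$;
* $e_s$, with a fixed $C^\infty$ density supported in $[0,1/2]$.

A time $s$ of level $k$ *covers* $s,\dots,s+L_k-1$. For $q\ge1$, the expected number of times $s\le0$ covering $q$ is

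$$\sum_{k\ge1}(L_k-q)^+/n_k\le q^{-\nu}/2.\tag{4}$$

So there is almost surely an earliest time $\pi(i)$ covering $i$. If its level is $k$, set

$$X_i=\sqrt{1-b_k^2}\;\xi_{\pi(i)}+b_kU_i,\qquad T_i=\sigma_{\pi(i)}+e_i .$$

Take $C_i$ uniform on $[3,4]$, so that nothing is censored.

**The assumptions hold.** The sequence is stationary. Unless some $s\le0$ covers $q$, the observations from time $q$ on coincide with those built from the times $s\ge1$ alone. The latter are independent of the observations up to time $0$, so (4) gives $\alpha(q)\le q^{-\nu}$.

Given the levels, $(X_i,T_i)$ has density $\varphi(x)g(t)$, where $\varphi$ is standard Gaussian and $g$ is a fixed smooth density supported in $[1,2]$. This gives all conditions on a single observation, and $r$ is a constant greater than $1$.

Let $i\ne j$ and condition on the levels. If $\pi(i)\neq\pi(j)$, which by (4) has probability at least $1/2$, the two observations are independent. The event that $\pi(i)=\pi(j)$ has level $k$ has probability at most $L_k/n_k$, and on it their joint density is at most $2b_k^{-d}g(t)g(t')$. By (3), their unconditional density is at most $3g(t)g(t')$, while that of $(T_i,T_j)$ is at least $g(t)g(t')/2$. This gives (D) and D2. It also bounds the density of $(X_i,X_j)$ given $(Y_i,Y_j)$ by $6$, which gives D1.

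**The rate fails.** Let $n=n_k$ with $k$ large. For $1\le s\le n/2$, let $E_s$ be the event that $s$ has level $k$ and $\pi(s)=s$. Then $\mathbb P(E_s)\ge1/(2n)$ by (4), and $\mathbb P(E_s\cap E_{s'})\le n^{-2}$ for $s\ne s'$. By Bonferroni's inequality, some $E_s$ occurs with probability at least $1/9$.

Condition on levels for which this happens, fix such an $s$, and put $x=\sqrt{1-b_k^2}\,\xi_s$. For $s\le i<s+L_k$ we have $i\le n$, $\pi(i)=s$ and $K_i(x)=K(U_i)$. Every other $X_i$ is standard Gaussian and independent of $x$, so $\sum_{i\le n}K_i(x)$ has mean at most $ML_k+N_n\le MN_n$. By the law of large numbers and Markov's inequality, there are constants $c_1,M>0$ such that, with probability bounded below uniformly in $k$,

$$x\in S,\qquad\sum_{s\le i<s+L_k}K_i(x)\ge c_1L_k,\qquad\sum_{i\le n}K_i(x)\le MN_n.\tag{5}$$

This event does not involve $\sigma_s$. With $\phi(t)=(t-r)/t^2$,

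$$r_n(x)-r=\frac{\sum_{i\le n}K_i(x)\phi(T_i)}{\sum_{i\le n}K_i(x)T_i^{-2}},\qquad \phi'\ge\frac{r-1}4>0\ \text{ on }[1,2].$$

On (5), the denominator is at most $MN_n$, and changing $\sigma_s$ from $1$ to $3/2$ raises the numerator by at least $c_1(r-1)L_k/8$. So for one of these two equally likely values,

$$|r_n(x)-r|\ge c_2L_k/N_n\ge c_2k\varepsilon_n,$$

with $c_2>0$ independent of $k$. The events $\{\sup_S|r_{n_k}-r|\ge c_2k\varepsilon_{n_k}\}$ thus have probabilities bounded below. With positive probability, infinitely many of them occur. □

## Conclusion

Under the other assumptions of Section 3, the validity of the rate in [13] is governed by the comparison of $nh_n^d\varepsilon_n$ with $n^{1/(\nu+1)}$. The Hölder exponent of the kernel plays no part. Our results leave open the borderline bandwidths covered by neither theorem, and the case of dependent censoring times.

## 5. Auxiliary results and proofs

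We use three lemmas, whose proofs are in the Appendix.

**Lemma 5.1.** *Let $V_1,\dots,V_p$ be centred random vectors in $[-1,1]^J$ with $\sum_k\mathbb EV_k(j)^2\le v$ for every coordinate $j$. Let $a\in(0,1)$, and suppose that for every $s$,*

$$\alpha\big(\sigma(V_k:k\le s),\,\sigma(V_k:k>s)\big)\le a .$$

*Put $u_0=2(v+1+\log(1/a))$. Then for every integer $Q\ge1$,*

$$\mathbb P\Big(\max_{j,s}\Big|\sum_{k\le s}V_k(j)\Big|>3^Qu_0\Big)\le22\,Q\,J^{1/Q}(1+\log J)\,pa .$$

**Lemma 5.2.** *Under the assumptions of Theorem 3.1, for $\ell=1,2$,*

$$\sup_{x\in S}|\widetilde m_{\ell,n}(x)-\mathbb E\widetilde m_{\ell,n}(x)|=O(\varepsilon_n)\qquad a.s.$$

*The same holds with $|K|$ in place of $K$.*

**Lemma 5.3.** *In the model of Section 2, under (D), almost surely for all large $n$,*

$$\Big|\frac1{\bar G_n(y_k)}-\frac1{\bar G(y_k)}\Big|\le\begin{cases}M\sqrt{\log n/k},&\log n\le k\le n,\\ M\log n,&1\le k<\log n.\end{cases}$$

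*Proof of Theorem 3.1.* All bounds below are almost sure and uniform in $x\in S$. By (1), Taylor's formula and the symmetry of $K$,

$$\mathbb E\widetilde m_{\ell,n}(x)=\int K(u)\,m_\ell(x+h_nu)\,du=m_\ell(x)+O(h_n^2).$$

Lemma 5.2 then gives $\widetilde m_{\ell,n}-m_\ell=O(\varepsilon_n)$.

It remains to replace $\bar G$ by $\bar G_n$. Let $a_k$ be the value of $\delta_iY_i^{-\ell}|K_i(x)|$ at the observation with $Y_i=y_k$. Lemma 5.2 for $|K|$ gives

$$\sum_ka_k\le\sum_iW_i|K_i(x)|=O(N_n).$$

A stationary α-mixing sequence is ergodic, so a positive proportion of the $Y_i$ exceed $\tau_F/2$. As $N_n=o(n)$, eventually $y_k>\tau_F/2$, and hence $a_k\le M$, for all $k\le N_n$. Splitting the ranks at $\log n$ and at $N_n$, Lemma 5.3 yields

$$N_n|\widetilde m_\ell-\widetilde m_{\ell,n}|\le M\log^2n+M\sum_{k\le N_n}\sqrt{\frac{\log n}k}+M\sqrt{\frac{\log n}{N_n}}\sum_{k>N_n}a_k=O\big(\sqrt{N_n\log n}\big).$$

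In the last step we used $N_n\ge n^\kappa$, which follows from (B) and $\varepsilon_n\to0$.

Thus $\widetilde m_\ell-m_\ell=O(\varepsilon_n)$ for $\ell=1,2$. By (K2), $r$ is bounded on $S$ and $\widetilde m_2$ is eventually bounded away from zero. The theorem follows from

$$r_n-r=\frac{(\widetilde m_1-m_1)-r\,(\widetilde m_2-m_2)}{\widetilde m_2}.\qquad\square$$

## Appendix

*Proof of Lemma 5.1.* Let $\omega_j(s,t)$ be the maximum minus the minimum of the partial sums $V_1(j)+\dots+V_k(j)$ over $s\le k\le t$. It depends only on $V_{s+1},\dots,V_t$. Put

$$A(u)=\{j:\omega_j(0,p)>u\}.$$

We show that each coordinate is unlikely to lie in $A(u_0)$, and then that tripling $u$ shrinks $A(u)$ sharply.

**Step 1: one coordinate.** Fix $j$ and let $\mu_k=\mathbb E[e^{V_k(j)}\mid V_1,\dots,V_{k-1}]$. Then $\Pi_s=\prod_{k\le s}e^{V_k(j)}/\mu_k$ is a positive martingale with mean one. Since $e^z\le1+z+z^2$ on $[-1,1]$,

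$$\log\mu_k\le\mu_k-1\le\mathbb EV_k(j)^2+|\mu_k-\mathbb E\mu_k|.$$

Hence, with $\Delta=\sum_k|\mu_k-\mathbb E\mu_k|$,

$$\sum_{k\le s}V_k(j)\le\log\Pi_s+v+\Delta .$$

Apply (2) to the sign of $\mu_k-\mathbb E\mu_k$ and to $(e^{V_k(j)}-1)/2$. This gives $\mathbb E\Delta\le8pa$. By the inequalities of Doob and Markov, $\max_s\Pi_s\le1/a$ and $\Delta\le1$ outside an event of probability at most $9pa$. All the partial sums are then at most $u_0/2$. The same argument applies to $-V_k$, so

$$\mathbb P(j\in A(u_0))\le18pa.\tag{6}$$

**Step 2: tripling the threshold.** We claim that for $u\ge u_0$, with $0/0=0$,

$$\mathbb E\,\frac{|A(3u)|}{|A(u)|}\le22(1+\log J)\,pa.\tag{7}$$

Order the coordinates $1,\dots,J$ uniformly at random, independently of the $V_k$. The left side of (7) is the probability that $A(u)$ has a first element $j^*$ and that $j^*\in A(3u)$. Consider the following subsets of $A(u)$:

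$$A_s=\{j:\omega_j(0,s)>u\},\qquad B_s=\{j:\omega_j(s,p)>u\}.$$

Let $\xi_s$ be the first element of $A_s$ if it exists and is not in $A_{s-1}$, and let $\xi_s=0$ otherwise. Let $\zeta_s$ be the first element of $B_s$, with $\zeta_s=0$ if $B_s$ is empty.

Suppose $j^*\in A(3u)$, and let $s$ be the first time at which $j^*\in A_s$. Then $\omega_{j^*}(0,s)\le u+1$, so $\omega_{j^*}(s,p)>2u-1\ge u$. Hence $\xi_s=\zeta_s=j^*$. The left side of (7) is therefore at most $\sum_{s=1}^p\mathbb P(\xi_s=\zeta_s\ne0)$.

Now fix the order. Then $\xi_s$ depends only on $(V_k)_{k\le s}$, and $\zeta_s$ only on $(V_k)_{k>s}$. Average over independent symmetric signs $w_1,\dots,w_J$, with $w_0=0$. By (2),

$$\sum_{j=1}^J\operatorname{Cov}(1_{\{\xi_s=j\}},1_{\{\zeta_s=j\}})=\mathbb E_w\operatorname{Cov}(w_{\xi_s},w_{\zeta_s})\le4a.$$

Also $\mathbb P(\zeta_s=j)\le18pa$ for $j\ge1$, by (6). Thus

$$\mathbb P(\xi_s=\zeta_s\ne0)\le4a+18pa\,\mathbb P(\xi_s\ne0).$$

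Sum over $s$ and average over the order. Since the sets $A_s$ increase,

$$\sum_s\mathbb P(\xi_s\ne0)=\mathbb E\sum_s\frac{|A_s\setminus A_{s-1}|}{|A_s|}\le1+\frac12+\dots+\frac1J\le1+\log J .$$

This proves (7).

**Step 3: iteration.** If some partial sum exceeds $3^Qu_0$ in absolute value, then $A(3^Qu_0)$ is nonempty. The $Q$ ratios $|A(3^{l+1}u_0)|/|A(3^lu_0)|$, $0\le l<Q$, then have product at least $1/J$. One of them is at least $J^{-1/Q}$. Markov's inequality and (7) finish the proof. □

*Proof of Lemma 5.2.* Of the properties of $K$, we use only its compact support and Hölder continuity, which $|K|$ shares. Choose $\eta\in(0,1)$ so small that

$$n^{2\eta}h_n^{d/3}=O(1),\qquad\beta:=\kappa-2\eta>1/(\nu+1).$$

Note that $\beta<1$, because $N_n\varepsilon_n=o(n)$.

**Truncation and net.** For large $n$, only observations with $X_i\in S'$ contribute. By (1) and (K3), $W_i'=W_i1_{\{X_i\in S'\}}$ has finite moments of every order. The Borel–Cantelli lemma gives $\max_{i\le n}W_i'\le n^\eta$ almost surely for large $n$, and also $n\,\mathbb E(W_1'-n^\eta)^+\to0$. We may therefore replace $W_iK_i(x)$ by

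$$Z_i(n,x)=\min(W_i',n^\eta)K_i(x).$$

Let $S_n\subset S$ be a net of mesh $n^{-1/d-2/\gamma}$, with at most $n^B$ points for some constant $B$. Since $h_n\ge n^{-1/d}$ for large $n$, moving $x$ to the nearest point of $S_n$ changes $\sum_{i\le n}Z_i$ and its mean by $O(1)$. It now suffices to prove that

$$\max_{x\in S_n}\Big|\sum_{i\le n}\psi_i(n,x)\Big|=O(\log n)\quad a.s.,\qquad\text{where }\psi_i=\frac{\log n}{N_n\varepsilon_n}(Z_i-\mathbb EZ_i).\tag{8}$$

**Size and variance.** By (D) and $T\le\tau_F$, the densities of $X_i$ and $(X_i,X_j)$ are uniformly bounded. With (K3), this gives $\operatorname{Var}Z_1\le Mh_n^d$. With (2), it gives for $k\ge1$

$$|\operatorname{Cov}(Z_1,Z_{1+k})|\le Mn^{2\eta}\min\{h_n^{2d},\alpha(k)\}\le Mn^{2\eta}h_n^{4d/3}\alpha(k)^{1/3}\le Mh_n^dk^{-\nu/3}.$$

This is summable in $k$. Using (B) and $(N_n\varepsilon_n)^2\ge N_n\log n$, we obtain, uniformly in $x$,

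$$\|\psi_i\|_\infty=o(n^{-\beta}),\qquad\sum_{k\ge0}|\operatorname{Cov}(\psi_1,\psi_{1+k})|\le\frac{M\log n}n.\tag{9}$$

**Blocks.** Let $m$ be a large power of $2$. Take as coordinates all pairs $(n,x)$ with $m/2<n\le m$ and $x\in S_n$, so that $J\le m^{B+1}$. Cut the time axis into blocks of length $q=\lceil m^\beta\rceil$. Let $V_k(n,x)$ be the sum of $\psi_i(n,x)$ over the $k$th odd-numbered block, for $k\le p=\lceil m/q\rceil$.

By (9) and (M), Lemma 5.1 applies with $v=M\log m$ and $a=Mq^{-\nu}$. Here

$$u_0=O(\log m),\qquad pa=O(m^{1-\beta(\nu+1)}).$$

Fix $Q$ with $(B+1)/Q<\beta(\nu+1)-1$. The probability in Lemma 5.1 is then at most a negative power of $m$, which is summable over the powers of $2$. By the Borel–Cantelli lemma, all partial sums of odd blocks are $O(\log m)$ almost surely, uniformly over the coordinates. The same holds for even blocks, and an incomplete block contributes at most $1$. This proves (8). □

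*Proof of Lemma 5.3.* Let $\Lambda=-\log\bar G$ and $R(t)=\#\{i\le n:Y_i\ge t\}$. Given the $T_i$, the censoring times are i.i.d. Hence the process

$$D(t)=\#\{i\le n:Y_i\le t,\ \delta_i=0\}$$

is a counting process with continuous compensator $\int_{-\infty}^tR\,d\Lambda$. For any bounded predictable $\phi>-1$, its exponential martingale [1, Chapter II] gives

$$\mathbb E\Big[\prod_t\big(1+\phi(t)\Delta D(t)\big)\exp\Big(-\int\phi R\,d\Lambda\Big)\Big]\le1.\tag{10}$$

Fix $2\le k\le n$ and $1\le|\lambda|\le k$. Take $\phi=(1-1/R)^\lambda-1$ on $\{R\ge k\}=(-\infty,y_k]$, and $\phi=0$ elsewhere. The product in (10) is then $\bar G_n(y_k)^\lambda$. Since $(1-1/k)^{-k-2}\le16$, Taylor's formula gives

$$\phi R\le-\lambda+16\lambda^2/k\qquad\text{on }\{R\ge k\}.$$

As $y_k\le\tau_F$, the ratio $\rho_k=\bar G_n(y_k)/\bar G(y_k)$ therefore satisfies

$$\mathbb E\rho_k^\lambda\le\exp(M_0\lambda^2/k),\qquad M_0=16\Lambda(\tau_F).$$

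For $n\ge8$ and $k\ge\log n$, take $\lambda=\pm\sqrt{k\log n}$. Markov's inequality gives

$$\mathbb P\Big(|\log\rho_k|>(M_0+3)\sqrt{\log n/k}\Big)\le2n^{-3}.$$

Sum over $k\le n$ and apply the Borel–Cantelli lemma. Since $\log n/k\le1$ and $\bar G(y_k)\ge\bar G(\tau_F)>0$, the first bound follows.

For $k<k_0=\lceil\log n\rceil$, the definition of $\bar G_n$ gives

$$\bar G_n(y_k)\ge\bar G_n(y_{k_0})\prod_{j=2}^{k_0-1}\Big(1-\frac1j\Big)=\frac{\bar G_n(y_{k_0})}{k_0-1}.$$

The first bound shows that $1/\bar G_n(y_{k_0})\le M$, and the second bound follows. □
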